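# Hindsight: An Infinite-Order Transition in the Value of Restarting a Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive learning algorithms are often measured against Aware, an oracle that restarts its model exactly when the data distribution changes. We ask how Aware itself compares with the offline optimum, which sees the realized stream and chooses restart times to minimize prediction loss plus a cost $C$ per model. For every base learner with bounded losses and logarithmic regret, we characterize a critical cost $C^*$ for stationary data. At or above $C^*$, Aware is optimal up to a logarithmic term. Below it, the offline optimum gains a linear amount by restarting on noise. Our main result is that this transition has infinite order: at cost $C^*-\varepsilon$, both the gain per point and the frequency of restarts vanish faster than every power of $\varepsilon$. The analysis extends to abrupt drifts and, under one further condition, to weighted ensembles of restart schedules.

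## 1 Introduction

A learner facing concept drift must decide when to abandon its model. Restarting removes obsolete data, but the new model predicts poorly while it warms up. Tahmasbi, Jothimurugesan, Tirthapura and Gibbons [16] make this decision in their algorithm DriftSurf by comparing the observed losses of an old and a new model. They call an algorithm *risk-competitive* if it performs nearly as well as Aware, which restarts at the true drift times.

In competitive analysis, however, the usual benchmark is the best offline solution, and Aware need not be that solution. A stationary stream contains stretches that resemble a different concept by chance. Giving such a stretch its own model saves loss, at the price of relearning the true concept afterwards. Among $n$ points, both the best saving and the price are of order $\log n$, so it is not evident which wins. The answer also matters online. If the best schedule keeps restarting on noise, then a rule that follows the observed losses never builds a long-trained model.

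We study the offline optimum, which we call Hindsight. Let $\phi(C)$ be its long-run advantage per point over Aware on a stationary stream. For any base learner with bounded losses and logarithmic regret, we show that:

1. $\phi(C)=0$ exactly when an exponential moment never exceeds one. This gives a formula for the critical cost $C^*$.
2. If $C^*$ is finite and the data are noisy, then $0<\phi(C^*-\varepsilon)=O(\varepsilon^p)$ for every $p$. At $C^*$ itself, Hindsight restarts only $t^{o(1)}$ times in $t$ steps.
3. Under a standard condition on the loss, each abrupt drift changes the advantage by only $O(\log t)$.

The second result is the main one. It requires no convexity, no smoothness and no knowledge of the value of $C^*$. Its proof inserts rare stretches of data at the restart times of a given schedule and counts the streams that result.

## 2 Related Work

Ensembles such as those of Willems [20] and Hazan and Seshadhri [11] compete with all restart schedules at a logarithmic price per restart. That price has the same order as the effect studied here, so these bounds do not determine whether Aware is optimal. Consistency results for change-point estimation typically use a growing penalty or restrict the number or spacing of changes [4, 7, 21]. We keep the cost fixed and allow every schedule.

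The closest mathematics concerns disordered pinning models. Giacomin and Toninelli [8] proved that the free energy, the analogue of $\phi$, is $O(\varepsilon^2)$ near the critical point. This is the best bound we know for the standard model with relevant disorder. Tang and Chaté [17] and Derrida and Retaux [6] predicted an infinite-order transition under strong disorder. Such transitions have been proved for the recursive toy model of [6] by Chen et al. [3], for a borderline copolymer model [1], and for directed polymers [15]. Our argument applies to general segment scores on a line, and Section 6 gives its consequence for pinning.

We borrow several ideas. Theorem 1 puts the rare-stretch strategy of [2, 8] into moment form. Lemma 3 uses fractional moments as in [5, 18]. A critical moment exponent also plays a central role in work on directed polymers [15]. Counting local insertions goes back at least to Kesten's pattern theorem [13].

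## 3 Model and Preliminaries

Independent points $x_1,x_2,\ldots$ arrive one per time step; a batch can be treated as a single point. The stream is **stationary** if the points share one distribution. A model $w\in\mathcal W$ has loss $f_x(w)\in[0,B]$. Each distribution is assumed to have a minimizer $w^*$ of the expected risk $\mathbb E f_x(w)$.

A base learner predicts with a model in $\mathcal W$ and then trains on the point. Let $L(a,b]$ be the total loss on $x_{a+1},\ldots,x_b$ of a copy started fresh after time $a$. It is a fixed measurable function of those points.

**Assumption 1 (logarithmic regret).** There are $h>0$ and $h_0\ge0$ such that, for every sequence and every $w\in\mathcal W$,
$$L(0,n]\le\sum_{i=1}^n f_{x_i}(w)+h\ln n+h_0 .$$

Online gradient descent satisfies this for strongly convex Lipschitz losses [10]. It corresponds to the fast statistical rate $\alpha=1$ in [16].

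**Assumption 2 (noise).** Some $w\in\mathcal W$ has $\Pr[f_x(w)<f_x(w^*)]>0$.

A **schedule** of $(0,t]$ is a partition into consecutive nonempty segments. Its cost is the sum of $L(a,b]+C$ over its segments, where $C$ is any fixed real number. **Aware** is the schedule that cuts exactly at the drifts. The **advantage** $D_t\ge0$ is the cost of Aware minus the least cost of any schedule.

Two of our results use the **central condition** [19] with a constant $\nu>0$:
$$\mathbb E\,e^{\nu(f_x(w^*)-f_x(w))}\le1\quad\text{for all }w.\tag{1}$$
For $\mu$-strongly convex, $G$-Lipschitz losses on a convex set, Hoeffding's lemma gives (1) with $\nu=\mu/G^2$.

## 4 Hindsight: The Best Restart Schedule for a Stream

Algorithm 1 computes an optimal schedule by the standard partitioning recursion [12]. It serves as a benchmark, so we do not try to make it efficient.

```
Algorithm 1  Hindsight: processing the point x_t      (OPT[0] = 0)
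1  start copy t-1 of the base learner, with L[t-1] = 0
2  for s = 0, ..., t-1:
3      add the loss of copy s on x_t to L[s]; train copy s on x_t
4  last[t] <- an s minimizing OPT[s] + L[s] + C
5  OPT[t]  <- the minimum value
```

Following the pointers `last` back from $t$ gives the schedule. We write $N_t$ for its number of segments. The algorithm also defines an online rule, which predicts the next point with copy `last[t]`. The **age** of that model is $t-\texttt{last}[t]$.

## 5 Analysis of Hindsight

We measure all losses relative to the risk minimizer $w_i^*$ for the distribution of $x_i$. The **score** of a segment is
$$X(a,b]=\sum_{a<i\le b}f_{x_i}(w_i^*)-L(a,b].$$
The **gain** of a schedule is the sum of $X(a,b]-C$ over its segments, so minimizing cost is the same as maximizing gain. Let $V(a,b]$ be the largest gain of a schedule of $(a,b]$. We abbreviate $V_t=V(0,t]$ and $X_t=X(0,t]$.

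### 5.1 Stationary Environment

Throughout this subsection the stream is stationary and Assumptions 1 and 2 hold. Aware never restarts, so $D_t=V_t-X_t+C$. We also have
$$-h\ln n-h_0\le X(a,a+n]\le Bn,\qquad V(a,c]\ge V(a,b]+V(b,c].\tag{2}$$

**Lemma 1.** *Both $V_t/t$ and $D_t/t$ converge, almost surely and in mean, to $\phi(C)=\sup_t\mathbb EV_t/t\ge0$.*

We first determine when this limit is zero.

**Theorem 1.** *The following are equivalent:*

- *(a) $\phi(C)=0$;*
- *(b) $\mathbb Ee^{V_t/h}\le1$ for every $t$;*
- *(c) $\Pr[\sup_tV_t\ge y]\le e^{-y/h}$ for every $y>0$.*

*They hold exactly when $C\ge C^*:=\sup_tC_t$, where $C_t$ is the unique cost at which $\mathbb Ee^{V_t/h}=1$. In that case $\mathbb ED_t\le h\ln t+h_0+C$.*

In the proof (Appendix A.1), a failure of (b) produces lucky stretches that are frequent enough to pay for the relearning between them. Below the critical cost, the online rule never accumulates data.

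**Corollary 1.** *If $C<C^*$, there are $K,c>0$ such that, for all $t$ and $n$, the age at time $t$ is at least $n$ with probability at most $Ke^{-cn}$.*

We now turn to costs near $C^*$. For $C\ge C^*$, define
$$\lambda=\sup\{\gamma>0:\ \mathbb Ee^{\gamma V_t}\le1\text{ for all }t\}.$$
Theorem 1 gives $\lambda\ge1/h$, and Assumption 2 makes $\lambda$ finite. Let $V_t^k$ be the largest gain among schedules of $(0,t]$ with exactly $k$ segments. The key lemma shows that, even at the critical cost, a schedule with many restarts must lose almost a constant for each one.

**Lemma 2.** *Fix $C\ge C^*$ and $\eta\in(0,1/2]$. There is $c>0$ such that, for all $1\le k\le t$ and $u\ge0$,*
$$\Pr[V_t^k\ge-u]\le6\exp\!\big(\lambda u-c\,k\,(k/t)^\eta\big).$$

The idea of the proof (Appendix A.1) is as follows. Because $\lambda$ is maximal, there are short stretches with gain $y$ whose probability is nearly $e^{-\lambda y}$. Inserting one at a restart time barely changes a stream's contribution to $\mathbb Ee^{\lambda V}$. But there are $k$ places to insert it, and the stretch is so rare that its position can nearly be read off the resulting stream. Good schedules with many restarts would therefore push $\mathbb Ee^{\lambda V}$ above one.

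**Theorem 2.** *Suppose $C^*<\infty$. For every $p\ge2$ there is $K_p$ such that, for every $\varepsilon>0$, at cost $C^*-\varepsilon$,*
$$0<\phi(C^*-\varepsilon)\le K_p\,\varepsilon^{p+1}$$
*and, almost surely,*
$$0<\liminf_{t\to\infty}\frac{N_t}{t}\le\limsup_{t\to\infty}\frac{N_t}{t}\le K_p\,\varepsilon^{p}.$$
*At every cost $C\ge C^*$, almost surely $N_t=t^{o(1)}$.*

The critical cost can be finite or infinite. To give a condition for finiteness, we use a setting close to that of [16].

In the **smooth setting**, each $f_x$ is defined on $\mathbb R^d$, is $\mu$-strongly convex, and satisfies $\|\nabla f_x(0)\|\le G$. Its Hessian is bounded and Lipschitz, uniformly in $x$. We normalize $\min f_x=0$ and let $\mathcal W$ be the ball of radius $G/\mu$ about $0$. The learner starts at $0$ and then uses the empirical risk minimizer. Regularized logistic regression with bounded features is an example. Put
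$$H=\mathbb E\nabla^2f_x(w^*),\qquad \Sigma=\operatorname{Cov}\nabla f_x(w^*),\qquad h_*=\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$
The constant $h_*$ is familiar from prequential coding [9].

**Lemma 3.** *(i) If $\mathbb Ee^{(f_x(w^*)-f_x(w))/h}>1$ for some $w\in\mathcal W$, then $C^*=\infty$.*

*(ii) The smooth setting satisfies Assumption 1. If in addition (1) holds on $\mathbb R^d$ with $\nu h_*>1$, then $C^*<\infty$.*

**Corollary 2.** *Let $x$ be uniform on $\{-1,1\}^d$, let $f_x(w)=\frac12\|x-w\|^2$, and let the learner predict the running mean, starting from $0$. For $d=1$ we have $C^*=\infty$. For $d\ge3$ we have $0<C^*<\infty$, so Theorem 2 applies.*

### 5.2 In Presence of Abrupt Drifts

Suppose that $q$ drifts at fixed times divide $(0,t]$ into stationary pieces $P_0,\ldots,P_q$. Let $D^{(j)}$ be the advantage on $P_j$ alone. Let $\phi_j$ and $C_j^*$ be the advantage rate and critical cost of its distribution.

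**Theorem 3.** *Suppose Assumption 1 holds and every piece satisfies (1) on $\mathcal W$. With $u_t=|C|+h_0+h\ln t$,*
$$0\le\mathbb ED_t-\sum_j\mathbb ED^{(j)}\le(3q+2)u_t+\frac{2q}{\nu}\ln(t+1).$$

The proof (Appendix A.2) treats the segments that cross a drift separately. By Theorem 1, Aware is within $O((q+1)\log t)$ of optimal in expectation when $C\ge\max_jC_j^*$. If the distributions are fixed and piece $j$ occupies a limiting fraction $a_j$ of the stream, then $\mathbb ED_t/t\to\sum_ja_j\phi_j(C)$.

## 6 Ensembles of Schedules

An ensemble weights all schedules instead of selecting one. For a rate $\theta>0$, replace the maximum in the definition of $V$ by
$$V_t=\frac1\theta\ln\sum_{\text{schedules }\pi}e^{\theta\,\mathrm{gain}(\pi)}.$$
Hindsight is the case $\theta=\infty$.

**Theorem 4.** *Let the points be i.i.d., and let $X(a,b]$ be any fixed measurable function of the segment's points that obeys the bounds in (2). Then $V_t/t$ converges to a limit $\phi(C)\ge0$, and the equivalences and the formula for $C^*$ in Theorem 1 hold. Suppose further that $C^*<\infty$ and that, at cost $C^*$,*
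$$\mathbb Ee^{\theta V_t}>1\quad\text{for some }t.\tag{3}$$
*Then $\phi(C^*-\varepsilon)=O(\varepsilon^p)$ as $\varepsilon\downarrow0$, for every $p$.*

For a well-specified model with bounded log loss and $\theta=1$, condition (3) is automatic. There $\mathbb Ee^{X(a,b]}=1$, so $\mathbb Ee^{V_t}=e^{-C}(1+e^{-C})^{t-1}$.

The pinning model with bounded disorder is the case $\theta=1$ and $X(a,b]=\ln \mathsf K(b-a)+x_b$. Here the $x_i$ are bounded real variables, and $\mathsf K$ is a positive probability mass function with $\mathsf K(n)\sim cn^{-1-\alpha}$. Condition (3) holds whenever the annealed free energy $\lim t^{-1}\ln\mathbb Ee^{V_t}$ is positive at $C^*$, that is, whenever the annealed and quenched critical points differ. They are known to differ for nonconstant disorder when $1/2<\alpha<1$ or $\alpha>1$ [5]. In these cases Theorem 4 improves the exponent $2$ of [8] to every exponent.

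## 7 Conclusion

Knowing the drift times is nearly as good as knowing the whole stream exactly when restarts cost at least $C^*$. Just below that cost, Aware is beaten linearly, but at a rate smaller than any power of the distance to $C^*$.

Our constants $K_p$ are not explicit, and we have not proved the finer law $\exp(-\Theta(\varepsilon^{-1/2}))$ suggested by [6]. The two conditions in Lemma 3 leave a gap. Learners with polynomial regret are also outside our analysis.

## A Proofs from the Analysis of Hindsight

Throughout, $u_t=|C|+h_0+h\ln t$. By (2), a stationary segment of length at most $t$ has gain at least $-u_t$. The arguments about $V_t$ in Lemmas 1, 2 and 4 and Theorems 1 and 2 are written for every $\theta\in(0,\infty]$, with $1/\infty=0$. The inequalities (2) hold for all such $\theta$, and $|V_t|=O(t)$ deterministically.

### A.1 In a Stationary Environment

**Proof of Lemma 1.** The array $V(a,b]$ is superadditive, stationary and ergodic, with $|V_t|=O(t)$. For such an array, Kingman's theorem [14] gives $V_t/t\to\sup_t\mathbb EV_t/t$ almost surely and in mean. The limit is nonnegative because $V_t\ge-u_t$.

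The learner predicts before seeing each point, and $w^*$ minimizes the risk. Hence $X_t$ is a supermartingale with increments bounded by $B$. Azuma's inequality and (2) give $X_t/t\to0$ almost surely and in mean. The claim for $D_t$ follows. ∎

Both main theorems use the following form of Cramér's lower bound.

**Lemma 4.** *Suppose $\mathbb Ee^{\gamma V_\ell}>1$ for some $\gamma>0$ and $\ell$. There are $\gamma'<\gamma$ and $K$ such that, for every large $y$, some $m\le Ky$ satisfies $\Pr[V_m\ge y]\ge e^{-\gamma'y}$.*

**Proof.** Write $\mathbb Ee^{\gamma V_\ell}=e^\delta$ with $\delta>0$. Let $Q$ be the law on blocks of length $\ell$ with density $e^{\gamma V_\ell-\delta}$, and put $a=\mathbb E_QV_\ell$. The relative entropy of $Q$ is $\gamma a-\delta\ge0$, so $b=a-\delta/(4\gamma)$ is positive.

Let $S_n$ be the sum of $V$ over $n$ consecutive blocks. By (2), $V_{n\ell}\ge S_n$. For large $n$, the event $nb\le S_n\le nb+n\delta/(2\gamma)$ has probability at least $1/2$ under $Q^{\otimes n}$. On this event $e^{n\delta-\gamma S_n}\ge e^{n\delta/2-\gamma nb}$. Therefore
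$$\Pr[V_{n\ell}\ge nb]\ge\tfrac12e^{n\delta/2-\gamma nb}.$$
Take $n=\lceil y/b\rceil$, $m=n\ell$ and $\gamma'=\gamma-\delta/(4b)$. ∎

Given $m$ and $y$, we call a window $(a,a+m]$ a **burst** if $V(a,a+m]\ge y$. We write $\beta=\Pr[V_m\ge y]$.

**Proof of Theorem 1.** *(a) implies (b).* Suppose (b) fails, and apply Lemma 4 with $\gamma=1/h$. Divide $(0,nm]$ into $n$ windows of length $m$, and let $J$ of them be bursts. The rest of the stream consists of $J+1$ possibly empty gaps. Use one segment on each nonempty gap. By (2) and concavity of the logarithm,
$$V_{nm}\ge Jy-(J+1)\Big(|C|+h_0+h\ln\Big(1+\frac{nm}{J+1}\Big)\Big).$$
Since $J/n\to\beta\ge e^{-\gamma'y}$ almost surely,
$$\phi(C)\ge\frac\beta m\Big((1-h\gamma')y-h\ln(2Ky)-|C|-h_0\Big).$$
This is positive for large $y$ because $h\gamma'<1$. So (a) fails.

*(b) implies (c).* Let $z=\Pr[\max_{t\le n}V_t\ge y]$. Stop at the first such $t$ and repeat the experiment on the remaining points, which are again i.i.d. By (2), $j$ successes in a row give $V_t\ge jy$ for some $t\le jn$. Markov's inequality and a union bound then give $z^j\le jn\,e^{-jy/h}$. Take $j$th roots, let $j\to\infty$, and then let $n\to\infty$.

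*(c) implies (a).* Under (c), $\sup_tV_t$ is almost surely finite, so $\phi(C)\le0$.

As a function of $C$, the variable $V_t$ is continuous with slopes in $[-t,-1]$. Thus $C_t$ exists and is unique, and (b) says that $C\ge C_t$ for all $t$. Finally, (a) gives $\mathbb EV_t\le0$, and the bound on $\mathbb ED_t$ follows from (2). ∎

**Proof of Corollary 1.** If the age is $n$, then the single segment is an optimal schedule of $(t-n,t]$. This has probability $\Pr[V_n=X_n-C]$.

Choose $\ell$ with $\mathbb EV_\ell>0$, and put $a=\mathbb EV_\ell/(2\ell)$. Up to an additive constant, $V_n$ is at least a sum of $\lfloor n/\ell\rfloor$ independent copies of the bounded variable $V_\ell$. So $\Pr[V_n\le an]$ is exponentially small in $n$ by Hoeffding's inequality. So is $\Pr[X_n-C\ge an]$, by Azuma's inequality. Summing over all ages at least $n$ proves the claim. ∎

**Proof of Lemma 2.** We first check that $\lambda<\infty$. By Assumption 2, there are $w$ and $\delta>0$ such that $f_x(w)\le f_x(w^*)-\delta$ with positive probability. If this happens at each of the first $n$ points, Assumption 1 gives $V_n\ge n\delta-u_n$, which is positive for large $n$. Hence $\mathbb Ee^{\gamma V_n}>1$ for large $\gamma$.

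The rest of the proof uses only (2), $0<\lambda<\infty$ and $\lambda\le\theta$. Each $V_T$ is bounded, so continuity in $\gamma$ gives
$$\mathbb Ee^{\lambda V_T}\le1\quad\text{for every }T.\tag{4}$$

*Step 1: choosing the bursts.* Put
$$\xi=\eta/4\le1/8,\qquad s=s_0(t/k)^2,\qquad y=\lambda^{-1}\ln s,$$
where $s_0>1$ is a large constant independent of $t$ and $k$. By the definition of $\lambda$, Lemma 4 applies with $\gamma=(1+\xi)\lambda$. It gives $m=O(\ln s)$ such that
$$s^{-1-\xi}\le\beta\le s^{-1},\qquad 3e^2m\le s^\xi.\tag{5}$$
The upper bound on $\beta$ is Markov's inequality applied to (4). The last inequality holds once $s_0$ is large.

Let $c=s_0^{-2\xi}$ and
$$j=\lfloor ks^{-2\xi}\rfloor=\lfloor ck(k/t)^\eta\rfloor.$$
If $j=0$, the claimed bound exceeds one. So assume $j\ge1$, which gives $j\ge ks^{-2\xi}/2$.

*Step 2: bursts are rare.* Call a stream of length $t$ *sparse* if at most $mj$ of its windows are bursts, counting overlapping windows separately. Group the windows by their left endpoint modulo $m$. Within a group they are disjoint, and hence independent. If the stream is not sparse, some group has at least $j$ bursts. Using (5) and $t/k\le s^{1/2}$,
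$$\Pr[\text{not sparse}]\le m\binom tj\beta^j\le\Big(\frac{emt\beta}{j}\Big)^j\le\big(2em\,s^{2\xi-1/2}\big)^j\le e^{-j}.\tag{6}$$

*Step 3: counting insertion places.* Let $S$ range over the $j$-element subsets of $\{0,\ldots,t-1\}$. Define $V_t^{k,S}$ like $V_t^k$, using only schedules in which every element of $S$ is the left endpoint of a segment. Then
$$\sum_Se^{\lambda V_t^{k,S}}\ge\binom kj\,e^{\lambda V_t^k}.\tag{7}$$
For $\theta=\infty$, it suffices to sum over subsets of the left endpoints of a maximizing schedule. For finite $\theta$, the numbers $z_S=e^{\theta(V_t^{k,S}-V_t^k)}$ lie in $[0,1]$ and sum to $\binom kj$. Then (7) follows from $z_S^{\lambda/\theta}\ge z_S$.

*Step 4: inserting the bursts.* Consider a stream of length $T=t+jm$. For $S=\{a_1<\cdots<a_j\}$, define the disjoint windows
$$W_i=(a_i+(i-1)m,\ a_i+im],\qquad i=1,\ldots,j.$$
Deleting them leaves a stream $x^S$ of $t$ i.i.d. points, independent of the points in the windows. The window $W_i$ sits immediately before point $a_i+1$ of $x^S$.

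Let $E_S$ be the event that every $W_i$ is a burst and $x^S$ is sparse. Take a schedule of $x^S$ whose left endpoints include $S$. None of its segments is interrupted by a window. It therefore combines with schedules of the windows into a schedule of $(0,T]$, and the gains add. Distinct choices give distinct schedules. Hence, on $E_S$,
$$V_T\ge V_t^{k,S}(x^S)+jy.$$
Since $e^{\lambda y}=s$, independence gives
$$\mathbb E[e^{\lambda V_T};E_S]\ge(\beta s)^j\,\mathbb E[e^{\lambda V_t^{k,S}};\text{ sparse}].$$
Summing over $S$ and using (7),
$$\sum_S\mathbb E[e^{\lambda V_T};E_S]\ge(\beta s)^j\binom kj\,\mathbb E[e^{\lambda V_t^k};\text{ sparse}].\tag{8}$$

*Step 5: bounding the overcount.* Suppose some $E_S$ occurs. At most $2mj$ windows of the long stream meet one of the $W_i$. Every other window is a window of the sparse stream $x^S$. So the long stream has at most $3mj$ bursts.

Any set $S'$ is determined by its $j$ windows, and these must all be bursts for $E_{S'}$ to occur. Thus at most $\binom{3mj}{j}\le(3em)^j$ of the events occur simultaneously. By (4), the left side of (8) is at most $(3em)^j$.

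We have $\beta s\ge s^{-\xi}$ and $\binom kj\ge(k/j)^j\ge s^{2\xi j}$. Consequently,
$$\mathbb E[e^{\lambda V_t^k};\text{ sparse}]\le(3em\,s^{-\xi})^j\le e^{-j}.$$
Markov's inequality and (6) now give
$$\Pr[V_t^k\ge-u]\le(e^{\lambda u}+1)e^{-j}\le2e\cdot\exp\!\big(\lambda u-ck(k/t)^\eta\big),$$
and $2e<6$. ∎

**Proof of Theorem 2.** Evaluate $V_t^k$, $u_t$ and $\lambda$ at cost $C^*$. Apply Lemma 2 with $\eta=1/p$, and put $\rho=(2\lambda\varepsilon/c)^p$. For $\rho t<k\le t$ we have $c(k/t)^\eta\ge2\lambda\varepsilon$. Taking $u=u_t+\varepsilon k$ gives
$$\Pr[V_t^k+\varepsilon k\ge-u_t]\le6e^{\lambda u_t-\lambda\varepsilon\rho t}.$$
Since $e^{\lambda u_t}$ is polynomial in $t$, these bounds are summable over $k$ and $t$. By the Borel–Cantelli lemma, almost surely for all large $t$,
$$V_t^k+\varepsilon k<-u_t\le V_t(C^*)\quad\text{for every }k>\rho t.\tag{9}$$
Lowering the cost by $\varepsilon$ adds $\varepsilon k$ to the gain of a schedule with $k$ segments. Therefore
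$$V_t(C^*-\varepsilon)\le\max_k\,(V_t^k+\varepsilon k)+\frac{\ln t}\theta\le V_t(C^*)+\varepsilon\rho t+\frac{\ln t}\theta.$$
Theorem 1 gives $\phi(C^*)=0$ and $\phi(C^*-\varepsilon)>0$. So $0<\phi(C^*-\varepsilon)\le\varepsilon\rho$, and we may take $K_p=(2\lambda/c)^p$.

For Hindsight, (9) also shows that $N_t\le\rho t$ for all large $t$. In the other direction, $V_t(C^*-\varepsilon)\le V_t(C^*)+\varepsilon N_t$ gives $\liminf N_t/t\ge\phi(C^*-\varepsilon)/\varepsilon>0$.

Finally, fix $C\ge C^*$ and $\eta\in(0,1/2]$. If $N_t=k$, then $V_t^k\ge-u_t$. For $k>t^{2\eta}$ we have $k(k/t)^\eta\ge t^\eta$, so Lemma 2 gives
$$\Pr[N_t>t^{2\eta}]\le6t\,e^{\lambda u_t-ct^\eta}.$$
This is summable in $t$ for every $\eta$, which proves $N_t=t^{o(1)}$ almost surely. ∎

**Proof of Theorem 4.** The arguments about $V_t$ in Lemma 1, Lemma 4 and Theorem 1 use only (2) and the i.i.d. structure. At cost $C^*$, Theorem 1 gives $\lambda\ge1/h$. Condition (3) and Jensen's inequality give $\lambda\le\theta<\infty$. These are the conditions needed for Steps 1–5 of Lemma 2. The bound on $\phi$ in the proof of Theorem 2 then applies as written. ∎

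**Proof of Lemma 3.** (i) Let $z>1$ be the stated expectation. Assumption 1 gives $\mathbb Ee^{V_n/h}\ge e^{-(C+h_0)/h}z^n/n$. This exceeds one for large $n$, whatever the value of $C$.

(ii) Let $F_i=\sum_{l\le i}f_{x_l}$, let $w_i$ be its minimizer, and put $w_0=0$. Strong convexity places every $w_i$ and $w^*$ in $\mathcal W$. Telescoping gives $X_n=\Gamma_n-R_n$, where
$$\Gamma_n=F_n(w^*)-F_n(w_n),\qquad R_n=\sum_{i\le n}r_i,\qquad r_i=F_i(w_{i-1})-F_i(w_i).$$
Here $R_n$ is the learner's regret. The constants below do not depend on $i$ or $n$.

*The regret.* The vector $\nabla F_i(w_{i-1})=\nabla f_{x_i}(w_{i-1})$ is bounded, so $\|w_i-w_{i-1}\|=O(1/i)$. Taylor expansion of $F_i$ and $\nabla F_i$ at $w_i$ gives
$$r_i=\frac1{2i}\,\nabla f_{x_i}(w_i)^\top\Big(\tfrac1i\nabla^2F_i(w_i)\Big)^{-1}\nabla f_{x_i}(w_i)+O(i^{-2}).$$
In particular $r_i=O(1/i)$ for every sequence, which proves Assumption 1.

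Put $g_i=\nabla f_{x_i}(w^*)$, which is bounded and has mean zero, and put
$$e_i=\frac1i+\Big\|\frac1i\sum_{l\le i}g_l\Big\|+\Big\|\frac1i\nabla^2F_i(w^*)-H\Big\|.$$
Since $\|w_i-w^*\|\le e_i/\mu$, we get $r_i=g_i^\top H^{-1}g_i/(2i)+O(e_i/i)$.

By Hoeffding's inequality, $e_i$ has sub-Gaussian norm $O(i^{-1/2})$, so $\sum_i e_i/i$ has finite sub-Gaussian norm. The same inequality bounds the sub-Gaussian norm of $\sum_{i\le n}(\frac12g_i^\top H^{-1}g_i-h_*)/i$ uniformly in $n$. Hence $R_n-h_*\ln n$ has bounded sub-Gaussian norm, and
$$\mathbb Ee^{-pR_n}=O(n^{-ph_*})\quad\text{for each fixed }p>0.\tag{10}$$

*The in-sample term.* Fix $1/h_*<\gamma<\gamma'<\nu$, and let $\mathcal W'$ be the ball of radius $G/\mu+1$. For $w\in\mathcal W'$, put $\psi_w(u)=\ln\mathbb Ee^{u(f_x(w^*)-f_x(w))}$. Hoeffding's lemma and strong convexity give
$$\psi_w(u)\le\big(-\mu u/2+O(u^2)\big)\|w-w^*\|^2.$$
Use this at a small fixed $u<\gamma'$. Since $\psi_w$ is convex and $\psi_w(\nu)\le0$, we obtain $\psi_w(\gamma')\le-c\|w-w^*\|^2$ on $\mathcal W'$ for some $c>0$.

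On the ball of radius $n^{-1/2}$ about $w_n$, the function $F_n$ exceeds its minimum by $O(1)$. That ball lies in $\mathcal W'$, so
$$\mathbb Ee^{\gamma'\Gamma_n}\le O(n^{d/2})\int_{\mathcal W'}\mathbb Ee^{\gamma'(F_n(w^*)-F_n(w))}\,dw\le O(n^{d/2})\int e^{-cn\|w-w^*\|^2}dw=O(1).\tag{11}$$

*Summing over schedules.* Hölder's inequality with (10) and (11) gives $\mathbb Ee^{\gamma X_n}=O(n^{-\gamma h_*})$. So $A=\sum_n\mathbb Ee^{\gamma X_n}$ is finite. Bound the maximum over schedules by the sum, and use the independence of disjoint segments:
$$\mathbb Ee^{\gamma V_t}\le\sum_{k\ge1}(Ae^{-\gamma C})^k\le1\qquad\text{when }C\ge\gamma^{-1}\ln(2A).$$
For these costs, Jensen's inequality gives $\mathbb EV_t\le0$ for all $t$. Hence $\phi(C)=0$. ∎

**Proof of Corollary 2.** This is the smooth setting with $w^*=0$ and $h_*=d/2$, and Assumption 2 holds. Condition (1) holds with $\nu=1$ because $\cosh z\le e^{z^2/2}$. Lemma 3(ii) therefore gives $C^*<\infty$ for $d\ge3$. At cost $0$ we have $V_2=\max\{0,\langle x_1,x_2\rangle-d/2\}$. This has positive mean, so $C^*>0$.

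For $d=1$, the update $w_i=w_{i-1}+(x_i-w_{i-1})/i$ gives
$$2r_i=\frac{(x_i-w_{i-1})^2}{i}=\frac{1-w_{i-1}^2}{i}+w_{i-1}^2-w_i^2+\frac{(x_i-w_{i-1})^2}{i^2}.$$
Summing gives $R_n\le\frac12\ln n+4$, so we may take $h=1/2$. At $w=1$, the expectation in Lemma 3(i) equals $e^{-1}\cosh2>1$. ∎

### A.2 In Presence of Abrupt Drifts

**Proof of Theorem 3.** The gain of Aware is additive over the pieces, so
$$D_t-\sum_jD^{(j)}=V_t-\sum_jV(P_j).$$
This is nonnegative by superadditivity.

For the upper bound, take an optimal schedule. Its segments contained in $P_j$ form a consecutive, possibly empty, run. Adding at most two segments extends the run to a schedule of $P_j$. The run therefore has gain at most $V(P_j)+2u_t$.

At most $q$ segments remain, since each crosses a drift. Each has gain at most $|C|+Y$, where $Y=\max\{0,\max_{0\le a<b\le t}X(a,b]\}$. Applying (1) conditionally at each step gives $\mathbb Ee^{\nu X(a,b]}\le1$ for all fixed $a<b$. Hence $\mathbb Ee^{\nu Y}\le(t+1)^2$, and so $\mathbb EY\le2\nu^{-1}\ln(t+1)$. Adding the contributions of the $q+1$ runs and the crossing segments, and using $|C|\le u_t$, gives the stated bound. ∎
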